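\documentclass[pre,amsmath,amssymb]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\vr}{\varrho}
\newcommand{\ve}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Radial Dirac Eigenvalue Distributions without a Sign Problem\\
in Unquenched Chiral Unitary Random Matrix Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dynamical quarks at chemical potential $\mu$ give the Gaussian chiral unitary
two-matrix model of QCD a complex weight. We prove that the moduli of its Dirac
eigenvalues nevertheless have a genuine joint probability distribution. This
holds for every matrix size and topology and all positive masses, with any
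number of flavours at $\pm\mu$ and at most one more at a chemical potential in
between. Among bounded regions, only rotation invariant ones have a true gap
probability for all parameters. With all flavours at $\pm\mu$, the number of
eigenvalue pairs in a centred disc is a sum of independent Bernoulli variables,
and its mean differs from the quenched one by at most one per flavour. For a
common $\mu$ we obtain the law of the first eigenvalue in the microscopic
limit. For one flavour and $\mu\neq m_\pi/2$ we then take the thermodynamic
limit and find an explicit Banks--Casher relation in which every circle
contributes non-negatively to the chiral condensate.
\end{abstract}

\maketitle

1. {\it Motivation.}
The distribution of the smallest Dirac eigenvalue is among the sharpest
predictions that chiral Random Matrix Theory (RMT) makes for Quantum
Chromodynamics (QCD). At chemical potential $\mu\neq0$ the eigenvalues are
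complex, and one has to choose how to order them. Individual eigenvalues in
Osborn's two-matrix model \cite{Osborn} were expanded in correlation functions
and compared with quenched lattice data in \cite{ABSW}. For radial ordering
they were determined exactly at maximal non-Hermiticity in \cite{APS}. Akemann,
Bittner, Phillips and Shifrin \cite{ABPS} gave a surmise at intermediate
non-Hermiticity, based on matrices of size two. Finite-size corrections for
real eigenvalues have since been studied in detail \cite{FT}.

These applications all have a positive weight. In QCD at finite baryon density
the quark determinant is complex. RMT still gives the correlation functions
\cite{Osborn,AOSV}, but the spectral density is complex too. For $\mu>m_\pi/2$
it oscillates with an amplitude that is exponentially large in the volume, and
these oscillations replace the Banks--Casher mechanism \cite{BC} in producing
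the chiral condensate \cite{OSV}. It is therefore unclear whether the first
eigenvalue has a distribution at all. Bloch \cite{Bloch} removed the sign
problem from the partition function of the model by grouping matrices into
subsets. The members of a subset have different spectra, so that this does not
answer the question.

In this paper we show that integrating out the phases of the eigenvalues
removes the sign problem completely, for flavours at $\pm\mu$ and at most one
more in between. This includes three-flavour QCD with $\mu_u=\mu_d=\mu$ and
$\mu_s=0$. Radial ordering is singled out by this property. For a common $\mu$
we go on to find the unquenched law of the first eigenvalue, and for one
flavour we determine which eigenvalues carry the condensate.

The argument starts from Kostlan's observation that a rotation invariant
determinantal ensemble has independent moduli \cite{Kostlan,AS}. Mixtures of
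such laws were used by Dubach \cite{Dubach}. Our weight is neither rotation
invariant nor positive, and total positivity \cite{GK} takes the place of both
properties.

\medskip
2. {\it Gap probabilities with a complex weight.}
We first recall the model and show that non-radial orderings fail.
Let $W$ and $B$ be independent $(N+\nu)\times N$ matrices with standard complex
Gaussian entries, where $\nu\geq0$, and put $X_\mu=W+\mu B$. After absorbing a
phase into $B$, the Dirac operator of \cite{Osborn} is
\be
D(\mu)=i\begin{pmatrix}0&X_\mu\\ X_{-\mu}^\dag&0\end{pmatrix}.
\ee
We fix $\mu\in(0,1]$. There are $\nu$ zero modes and $N$ pairs $\pm iz_j$,
where the $\zeta_j=z_j^2$ are the eigenvalues of $X_{-\mu}^\dag X_\mu$. Each
pair is counted once.

Flavour $f=1,\ldots,N_f$ has mass $m_f>0$ and real chemical potential $\mu_f$.
We write ${\cal Z}$ for the Gaussian mean of $\prod_f\det(D(\mu_f)+m_f)$, and
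$\langle\,\cdot\,\rangle$ for the Gaussian mean with this weight inserted,
divided by ${\cal Z}$. If every $\mu_f$ equals $\pm\mu$, the joint density of
the $\zeta_j$ is proportional to \cite{Osborn}
\be
|\Delta_N(\zeta)|^2\prod_{j=1}^N w(|\zeta_j|)\,F(\zeta_j)\,G(\bar\zeta_j),
\qquad w(\vr)=\vr^\nu K_\nu(a\vr).
\label{jpdf}
\ee
Here $\Delta_N$ is the Vandermonde determinant, $a=(1+\mu^2)/(2\mu^2)$,
$b=(1-\mu^2)/(2\mu^2)$, and
\be
F(\zeta)=e^{b\zeta/2}\prod_{f:\,\mu_f=\mu}(m_f^2+\zeta),\qquad
G(\zeta)=e^{b\zeta/2}\prod_{f:\,\mu_f=-\mu}(m_f^2+\zeta).
\ee
An ordering is given by a growing family of regions $\Omega$ in the
$\zeta$-plane. The would-be gap probability is
$E_\Omega=\langle\prod_j\one_{\zeta_j\notin\Omega}\rangle$.

\medskip\noindent{\bf Proposition 1.}
{\it Take one flavour with $\mu_1=\mu=1$, and let $\Omega$ be bounded and
measurable. If $E_\Omega\in[0,1]$ for all $N$ and all $m>0$, then $\Omega$ is
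rotation invariant up to a null set.}

\medskip\noindent{\it Proof.}
Here $b=0$. Let $Q_N$ be the monic orthogonal polynomials for the weight
$w\one_{\Omega^c}$. Those for $w$ are the monomials. By Heine's formula,
$E_\Omega$ equals $Q_N(-m^2)/(-m^2)^N$ times the quenched gap probability,
which is positive. Boundedness as $m\to0$ forces $Q_N(\zeta)=\zeta^N$ for every
$N$. Hence $\int_\Omega w\,\zeta^j\bar\zeta^k\,d^2\zeta=0$ for $j\neq k$.
Rotations thus preserve all moments of the compactly supported measure
$w\one_\Omega\,d^2\zeta$, and so preserve the measure. \eop

3. {\it Positivity of the moduli.}
On rotation invariant regions the situation is the opposite.

\medskip\noindent{\bf Theorem 2.}
{\it Let every flavour have $\mu_f=\pm\mu$, except for at most one, which has
$\mu_f\in[-\mu,\mu]$. Then ${\cal Z}>0$, and
$\langle O(|z_1|,\ldots,|z_N|)\rangle\geq0$ for every bounded symmetric
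measurable $O\geq0$. The moduli thus have a joint probability distribution.}

\medskip
For the proof, let $\bn=(n_1<\dots<n_N)$ run over tuples of non-negative
integers, and expand
\be
\Delta_N(\zeta)\prod_jF(\zeta_j)=\sum_\bn F_\bn\det[\zeta_j^{n_i}].
\label{expand}
\ee
By the Cauchy--Binet formula, the $F_\bn$ are the maximal minors of the matrix
${\sf F}$ whose columns are the Taylor coefficients of $\zeta^lF(\zeta)$,
$0\leq l<N$. Define $G_\bn$ and ${\sf G}$ in the same way.

All these minors are non-negative. Indeed, multiplying $\det[\zeta_j^{n_i}]$ by
$\prod_j(c+c'\zeta_j)$ leaves each exponent fixed with weight $c$, or raises it
by one with weight $c'$. Two exponents may then coincide, giving zero, but they
never change order. Both $F$ and $G$ are limits of products of such factors
with $c,c'\geq0$. For $\bn=(0,\ldots,N-1)$ the minors are $F(0)^N$ and
$G(0)^N$, which are positive.

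\medskip\noindent{\bf Lemma 3.}
{\it Let $p,q\geq0$, $\zeta_j=\vr_je^{i\theta_j}$, and
$\omega_j=c_j+c_j'(p^2\zeta_j+q^2\bar\zeta_j)$, with constants $c_j'\geq0$ and
$c_j\geq2pq\,c_j'\vr_j$. Then}
\be
\int|\Delta_N(\zeta)|^2\prod_jF(\zeta_j)G(\bar\zeta_j)\,\omega_j\,
\frac{d\theta_j}{2\pi}\ \geq\ 0.
\ee

\noindent{\it Proof.}
By Eq.~(\ref{expand}) it suffices to treat the integral of
$\det[\zeta_j^{n_i}]\det[\bar\zeta_j^{k_l}]\prod_j\omega_j$ for two increasing
tuples. This is the coefficient of $s_1\cdots s_N$ in the minor
$\det[M(n_i,k_l)]$, where $M=\sum_js_jM_j$ and
$M_j(n,k)=\int\zeta_j^n\bar\zeta_j^k\omega_j\,d\theta_j/2\pi$. The matrix $M$
is tridiagonal, with
\be
M(n,n+1)=p^2\sum_js_jc_j'\vr_j^{2n+2},\qquad
M(n+1,n)=q^2\sum_js_jc_j'\vr_j^{2n+2}.
\ee
Every minor of a tridiagonal matrix is zero, or a product of off-diagonal
entries and principal minors \cite{GK}. The off-diagonal entries have
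non-negative coefficients in the $s_j$.

A principal minor depends on these entries only through the products
$M(n,n+1)M(n+1,n)$. It is therefore unchanged if both $p^2$ and $q^2$ are
replaced by $pq$. After this replacement
$\omega_j=c_j+2pq\,c_j'\vr_j\cos\theta_j\geq0$, so each $M_j$ is positive
semidefinite. Write its relevant principal block as a sum of positive rank-one
matrices. The Cauchy--Binet formula then shows that the principal minors of $M$
have non-negative coefficients as well. \eop

\noindent{\it Proof of Theorem 2.}
If all $\mu_f=\pm\mu$, take $\omega_j=1$. The term in which both tuples are
$(0,\ldots,N-1)$ shows that ${\cal Z}>0$.

Now add a flavour with mass $m$ and chemical potential $\mu'$. Its determinant
is not a function of the $\zeta_j$. With $X=X_\mu$, $Y=X_{-\mu}$ and
$p,q=(1\pm\mu'/\mu)/2\geq0$, it is built from
\be
X'=X_{\mu'}=pX+qY,\qquad Y'=X_{-\mu'}=qX+pY.
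\ee
We use the generalised Schur decomposition that underlies Eq.~(\ref{jpdf})
\cite{Osborn,ARRS},
\be
X=U\begin{pmatrix}x+S\\0\end{pmatrix}V,\qquad
Y=U\begin{pmatrix}y+S'\\S''\end{pmatrix}V.
\ee
Here $U,V$ are unitary, $x,y$ are diagonal with $\zeta_j=\bar y_jx_j$, $S$ is
strictly upper triangular, $S'$ is strictly lower triangular, and $S''$ is
$\nu\times N$. The Jacobian is $|\Delta_N(\zeta)|^2\prod_j|x_j|^{2\nu}$. The
Gaussian weight is
$\exp[-\frac a2\Tr(X^\dag X+Y^\dag Y)+b\re\sum_j\zeta_j]$. The entries of
$S,S',S''$ are thus independent complex Gaussians of variance $2/a$,
independent of $x$ and $y$.

The unitary matrices drop out of
\be
\det(m^2+Y'^\dag X')=\sum_{|I|=|J|}m^{2(N-|J|)}
\det X'_{IJ}\ \overline{\det Y'_{IJ}}.
\ee
Expand both minors over bijections $J\to I$ and average over $S,S',S''$. Two
bijections contribute only if they use the same off-diagonal positions, and
then they are equal. An off-diagonal position contributes $2pq/a\geq0$. The
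diagonal position $j$ contributes
\be
\eta_j=\overline{(qx_j+py_j)}\,(px_j+qy_j)
=pq(|x_j|^2+|y_j|^2)+p^2\zeta_j+q^2\bar\zeta_j.
\ee
The average is therefore a polynomial of degree at most one in each $\eta_j$,
with non-negative coefficients and a positive constant term.

Given the $\zeta_j$, the $|x_j|$ are independent, and the law of $|x_j|$
depends only on $\vr_j=|\zeta_j|$. We may thus replace $|x_j|^2+|y_j|^2$ by its
conditional mean, a function of $\vr_j$ that is at least $2\vr_j$. Lemma 3 now
applies to each monomial in the $\eta_j$. The constant term gives
${\cal Z}>0$. \eop

The condition $|\mu'|\leq\mu$ is sharp. Take $N=1$ and a single flavour with
$\mu<\mu'<1$, so that $pq<0$ and ${\cal Z}=m^\nu[m^2+(\nu+1)(1-\mu'^2)]>0$.
Up to a positive factor, the same calculation bounds the radial density from
above by
\be
(m^2-2|pq|\vr)\,I_0(b\vr)+(p^2+q^2)\,\vr\,I_1(b\vr).
\ee
This is negative when $\vr$ is small and $m^2<|pq|\vr$.

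\medskip
4. {\it First eigenvalue with dynamical quarks.}
From now on all $\mu_f=\pm\mu$. The angular integral of
$\det[\zeta_j^{n_i}]\det[\bar\zeta_j^{k_l}]$ vanishes unless the two tuples
agree, in which case it is the permanent of $[\vr_j^{2n_i}]$. Consequently the
set $\{|\zeta_j|\}$ can be sampled in two steps. First draw $\bn$ with
\be
\Pr(\bn)\propto F_\bn G_\bn\prod_ih_{n_i},\qquad
h_n=\int_0^\infty\vr^{2n+1}w(\vr)\,d\vr.
\label{index}
\ee
Then draw independent variables $R_{n_1},\ldots,R_{n_N}$, where $R_n$ has
density $\vr^{2n+1}w(\vr)/h_n$. In law
$R_n=(2/a)\sqrt{\gamma_{n+1}\gamma'_{n+\nu+1}}$, with independent Gamma
variables of the indicated shapes.

Equation (\ref{index}) is a weighted Schur measure \cite{Okounkov}. Without
quarks it is the Meixner ensemble, whose limit below is the discrete Laguerre
ensemble of \cite{BO}. If $\mu_f=\mu=1$ for all $f$, then $G=1$ forces
$\bn=(0,\ldots,N-1)$. The quenched law of \cite{APS,AS} then holds for all
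masses.

Let $\cN(r)$ be the number of $j$ with $|z_j|<r$, and let $E(r)$ be the
probability that $\cN(r)=0$. Although the unquenched kernel is not Hermitian,
its Fredholm eigenvalues on a disc are real and lie in $(0,1)$.

\medskip\noindent{\bf Theorem 4.}
{\it Let all $\mu_f=\pm\mu$, and let $r>0$.

(i) There are numbers $1>\la_1\geq\dots\geq\la_N>0$ such that
$\langle\xi^{\cN(r)}\rangle=\prod_k(1-\la_k+\xi\la_k)$ for all $\xi$. In
particular $E(r)=\prod_k(1-\la_k)$.

(ii) If the $\la_k'$ belong to the theory with one flavour removed, then
$\la_{k+1}\leq\la_k'$ and $\la_{k+1}'\leq\la_k$. Hence $\langle\cN(r)\rangle$
differs from its quenched value by at most $N_f$.

(iii) Lowering a mass increases the ordered moduli stochastically.}

\medskip\noindent{\it Proof.}
(i) The numbers $\Lambda_n=\Pr(R_n<r^2)$ lie in $(0,1)$ and decrease with $n$.
The generating function is
$\sum_\bn\Pr(\bn)\prod_i(1+(\xi-1)\Lambda_{n_i})$. We must therefore show that
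all roots of
\be
\sum_\bn\Pr(\bn)\prod_i(\la-\Lambda_{n_i})\ \propto\
\det\big[{\sf G}^T{\rm diag}\big(h_n(\la-\Lambda_n)\big)\,{\sf F}\big]
\label{pencil}
\ee
lie in $(0,1)$. Real roots clearly do, so it suffices to exclude non-real ones.

Real-rootedness survives limits. We may thus keep finitely many rows of
${\sf F}$ and ${\sf G}$. We may also make their maximal minors strictly
positive, by multiplying with the totally positive matrix $(\ve^{(n-k)^2})$ and
later letting $\ve\to0$. By the theorem of Gantmacher and Krein \cite{GK}, a
non-zero real vector in the range of ${\sf F}$ then has at most $N-1$ sign
changes, and one orthogonal to the range of ${\sf G}$ has at least $N$.

For a complex vector $u$, delete the zero entries and let $\Theta(u)$ be the
sum of the angles, taken in $[0,\pi]$, between consecutive entries. Considering
one pair of entries at a time gives
\be
\Theta(u)=\int_0^\pi\#\{\mbox{sign changes of }\re(e^{i\phi}u)\}\,d\phi.
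\ee
At a non-real root $\la$ there is a complex $u\neq0$ in the range of ${\sf F}$
such that $v_n=h_n(\la-\Lambda_n)u_n$ satisfies ${\sf G}^Tv=0$. Hence
$\Theta(u)\leq(N-1)\pi$ and $\Theta(v)\geq N\pi$. But the points
$\la-\Lambda_n$ move monotonically along a segment that misses the origin, so
they turn through a total angle smaller than $\pi$. This gives
$\Theta(v)<\Theta(u)+\pi$, a contradiction.

(ii) By symmetry we may assume $F=(m^2+\zeta)\tilde F$. The columns of both
${\sf F}$ and $\tilde{\sf F}$ lie in the span of $\zeta^l\tilde F$,
$0\leq l\leq N$. This space has dimension $N+1$, so every element of its $N$th
exterior power is decomposable. Any positive combination of $(F_\bn)$ and
$(\tilde F_\bn)$ is therefore the list of maximal minors of a single matrix.
The proof of (i) used only that these minors are non-negative. Thus every
convex combination of the two monic polynomials (\ref{pencil}) has real roots.
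This is equivalent to their having a common interlacing \cite{Dedieu}, which is
the first claim. Summing over $k$ gives the second.

(iii) Again let the flavour belong to $F$, and apply its factor $m^2+\zeta$
first in the expansion (\ref{expand}). Then $F_\bn$ is a limit of sums over
chains of increasing tuples $(0,\ldots,N-1),\bn^1,\bn^2,\ldots,\bn$, in which
every coordinate grows by $0$ or $1$ at each step. The set of chains is closed
under coordinatewise maximum and minimum. The weight of a chain is a product of
functions of single coordinates. Up to normalisation, the mass enters as
$\exp(2\vartheta\sum_in_i^1)$, with $\vartheta=-\log m$.

The weight is thus log-supermodular, jointly in $\vartheta$ and the chain.
Products, marginals and limits preserve this property \cite{KR}. It therefore
holds for $F_\bn$, likewise for $G_\bn$, and so for $\Pr(\bn)$ as a function of
$(\vartheta,\bn)$. By Holley's inequality \cite{KR}, $\bn$ increases
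stochastically with $\vartheta$. Finally, $R_n$ increases stochastically with
$n$. \eop

For the rest of the paper all flavours have $\mu_f=\mu$. Writing
$\prod_f(m_f^2+\zeta)=\sum_lc_l\zeta^l$, Andr\'eief's identity gives
\be
E(r)\propto\det_{0\leq j,k<N}\Big[\sum_lc_l\int_{r^2}^\infty d\vr\,
\vr^{j+k+l+\nu+1}K_\nu(a\vr)\,I_{j+l-k}(b\vr)\Big].
\label{surmise}
\ee
At $N=2$ this is the unquenched version of the radial surmise of \cite{ABPS}.
By Theorem 2, $-\partial_rE(r)$ is a probability density.

We now take the microscopic limit $N\to\infty$, with
$4N\mu^2\to T\in(0,\infty)$ and with $\hat z=2\sqrt Nz$ and
$\hat m_f=2\sqrt Nm_f>0$ fixed. In the notation of \cite{ABPS}, $T=2\alpha^2$.
We use the variables $u=\hat z^2/(4T)$ and $t_f=\hat m_f^2/(4T)$. The weight
$w_0(u)=\frac2\pi|u|^\nu K_\nu(2|u|)$ has moments
$\int|u|^{2n}w_0\,d^2u=H_n\equiv n!(n+\nu)!$. Put
\be
\psi_x(u)=e^u\sum_{k\geq0}\frac{(-xu)^k}{H_k}
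=\sum_{n\geq0}\frac{L_n^\nu(x)\,u^n}{(n+\nu)!},\qquad
\cK^0(u,v)=\int_0^T\psi_x(u)\psi_x(v)\,x^\nu e^{-x}dx.
\ee
The limiting correlation functions of \cite{Osborn,AOSV} are
$\det[\cK(u_i,\bar u_j)]$ with respect to $w_0$, where
\be
\cK(u,v)=\frac{1}{\det[\partial_T^l\psi_T(-t_f)]}\,
\det\begin{pmatrix}\cK^0(u,v)&\partial_T^l\psi_T(u)\\
\cK^0(-t_f,v)&\partial_T^l\psi_T(-t_f)\end{pmatrix}
\equiv\sum_{n,k\geq0}\cK_{nk}\frac{u^nv^k}{\sqrt{H_nH_k}}.
\label{kernel}
\ee
Here $f=1,\ldots,N_f$ labels rows and $l=0,\ldots,N_f-1$ labels columns. Equal
masses are treated by taking limits.

\medskip\noindent{\bf Theorem 5.}
{\it In this limit, with all $\mu_f=\mu$, the $k$ smallest $|\hat z_j|$
converge jointly in law to finite random variables, for every $k$. The number
of limiting moduli below $r$ has generating function
\be
\det_{n,k\geq0}\big[\delta_{nk}+(\xi-1)\Lambda_n\cK_{nk}\big]
=\prod_k(1-\la_k+\xi\la_k),\qquad
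\Lambda_n=\Pr\Big(\sqrt{\gamma_{n+1}\gamma'_{n+\nu+1}}<\frac{r^2}{4T}\Big),
\label{fred}
\ee
with all $\la_k\in[0,1]$. Its value at $\xi=0$ is the probability $E(r)$ that
the first modulus exceeds $r$. All principal minors of $(\cK_{nk})$ lie in
$[0,1]$.}

\medskip\noindent{\it Proof.}
At finite $N$ put $u=b\zeta/2$, $\tau=b/a$ and $\ve=1-\tau^2$, so that
$N\ve\to T$. The Laguerre orthogonality of \cite{Osborn,A05} states that the
functions
\be
P_j(u)=e^u\sum_k\binom jk\frac{(-\ve u/\tau^2)^k}{(k+\nu)!}
\ee
are orthogonal for the weight $\frac2\pi|u|^\nu K_\nu(2|u|/\tau)$, with
$\|P_j\|^2=\tau^{\nu+2-2j}\ve^{-\nu-1}j!/(j+\nu)!$.

The kernel of Eq.~(\ref{jpdf}) is given by the ratio in Eq.~(\ref{kernel}),
with $t_f=bm_f^2/2$, with $\sum_{j<N}P_j(u)P_j(v)/\|P_j\|^2$ in place of
$\cK^0$, and with $P_{N+l}$ in place of $\partial_T^l\psi_T$. Indeed, this
expression is $e^u$ times a polynomial in $u$ of degree below $N+N_f$ that
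vanishes at every $-t_f$, and it reproduces $P_0,\ldots,P_{N-1}$. Column
operations replace $P_{N+l}$ by the $l$th forward difference of $P_j$ at $j=N$,
divided by $\ve^l$. Term by term this tends to $\partial_T^l\psi_T$. The sum
over $j$ is a Riemann sum for $\cK^0$, with $x=j\ve$.

By the Cauchy--Binet formula, the denominator in Eq.~(\ref{kernel}) is
$\Delta_{N_f}(t)\prod_fe^{-t_f}$ times a series of Schur polynomials in the
$t_f$ with positive coefficients. The Vandermonde factor cancels against the
numerator. The kernels therefore converge locally uniformly, also for equal
masses.

By Hadamard's inequality, the generating functions of the counts in any finite
collection of annuli converge. Together with Theorem 2 this gives convergence
in law of the point process of moduli. On the disc $|u|<r^2/(4T)$, the limiting
operator has matrix $\sqrt{\Lambda_n}\,\cK_{nk}\sqrt{\Lambda_k}$ in the
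normalised monomials. This matrix is absolutely summable by Cauchy's estimates,
so the operator is of trace class and Eq.~(\ref{fred}) follows. Theorem 4(i)
and Hurwitz's theorem give $\la_k\in[0,1]$.

The quenched matrix $(\cK^0_{nk})$ represents multiplication by $\one_{[0,T]}$
in the Laguerre basis, and has infinite trace. By Theorem 4(ii),
$\sum_k\la_k\to\infty$ as $r\to\infty$. There are thus infinitely many limiting
moduli almost surely, and the ordered moduli converge.

Finally, the Taylor coefficients of the finite-$N$ kernel in normalised
monomials form the correlation kernel of the biorthogonal ensemble
(\ref{index}). Its principal minors are probabilities, and they converge to
those of $(\cK_{nk})$. \eop

For one flavour the result is explicit. Let
$\varphi_n(x)=\sqrt{n!/(n+\nu)!}\,L_n^\nu(x)x^{\nu/2}e^{-x/2}$ be the
orthonormal Laguerre functions, and set
\be
e_n=\frac{(-t)^n}{\sqrt{H_n}},\qquad
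A(x)=\sum_ne_n\varphi_n(x)=e^{-t}t^{-\nu/2}I_\nu(2\sqrt{xt})\,e^{-x/2}.
\ee
Then
\be
\cK_{nk}=\int_0^T\Big[\varphi_n(x)-\varphi_n(T)\frac{A(x)}{A(T)}\Big]
\varphi_k(x)\,dx.
\ee
We shall also need the real numbers
\be
\pi_n=\frac{e_n\varphi_n(T)}{A(T)},\qquad
\chi_n=\frac1{e_n}\int_0^TA\varphi_n\,dx,
\qquad\mbox{where }\sum_n\pi_n=1.
\label{pichi}
\ee

Let $T\to\infty$ at fixed $\hat m$ and fixed $r^2/T$, deep in the regime of a
severe sign problem. For fixed indices the integrals over $x>T$ are
exponentially small, while $e_n$ is a constant times a power of $T$. Hence
$e_n\cK_{nk}/e_k\to\delta_{nk}-\pi_n^\infty$, and the leading coefficient of
$L_n^\nu$ gives the value of $\pi_n^\infty=\lim\pi_n$ stated below. The
principal minor on a finite set $I$ tends to $1-\sum_{n\in I}\pi_n^\infty$.
Since the minors lie in $[0,1]$ and $\sum_n\Lambda_n<\infty$, dominated
convergence in Eq.~(\ref{fred}) gives
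\be
E(r)\ \longrightarrow\ \sum_{n\geq0}\pi_n^\infty\prod_{k\neq n}(1-\Lambda_k),
\qquad
\pi_n^\infty=\frac{(\hat m/2)^{2n+\nu}}{n!\,(n+\nu)!\,I_\nu(\hat m)}.
\ee
In this limit the quark deletes exactly one of the independent quenched moduli,
chosen with a Bessel distribution.

\medskip
5. {\it Chiral condensate.}
We have
$m_f\partial_{m_f}\log{\cal Z}=\nu+2\langle\sum_jm_f^2/(m_f^2+z_j^2)\rangle$.
The contribution of the moduli in a set $I$ obeys, at every $N$ and $N_f$,
\be
0\ \leq\ C_f(I)\equiv\Big\langle\sum_{j:\,|z_j|\in I}
\frac{m_f^2}{m_f^2+z_j^2}\Big\rangle
\ \leq\ \big\langle\#\{j:|z_j|\in I\}\big\rangle .
\label{Cbound}
\ee
To see this, remove flavour $f$ from $F$ and apply Lemma 3 with $p=1$ and
$q=0$. Take $\omega_i=m_f^2+\zeta_i$ for $i\neq j$. The choice $\omega_j=m_f^2$
gives the lower bound, and $\omega_j=\zeta_j$ gives the upper bound. These are
the bounds that hold eigenvalue by eigenvalue at $\mu=0$, where the upper one
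is attained only at $z_j=0$.

For one flavour, let $C$ be the microscopic limit of this measure. In physical
units $\hat m=m\Sigma V$ and $T=2\mu^2F_\pi^2V$ \cite{AOSV,OSV}. The
thermodynamic limit is thus $T\to\infty$ at fixed
$\kappa=\hat m/T=m_\pi^2/(4\mu^2)$, and $2C/\hat m$ measures the condensate in
units of $\Sigma$.

\medskip\noindent{\bf Theorem 6.}
{\it Let $N_f=1$, and let $T\to\infty$ at fixed $\nu$ and fixed $\kappa>0$ with
$\kappa\neq1$. In the variable $s=|\hat z|/T$, the positive measure
$2C/\hat m$ converges weakly to the probability density
\be
c(s)=\frac s\kappa\times
\begin{cases}
1,&0<s<s_*,\\
0,&s_*<s<1,\\
\dfrac1\pi\Big[2\arctan\dfrac1{\sqrt{s^2-1}}
-\arctan\dfrac{1+\kappa}{\sqrt{s^2-1}}
-\arctan\dfrac{1-\kappa}{\sqrt{s^2-1}}\Big],&s>1.
\end{cases}
\label{profile}
\ee
Here $s_*=\sqrt{\kappa(2-\kappa)}$ for $\kappa<1$, and $s_*=1$ for
$\kappa>1$.}

\medskip\noindent{\it Proof.}
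Write $\vr=|u|=Ts^2/4$ and $t=T\kappa^2/4$. For $\kappa<1$ put
$n_*=\hat m/2-t=Ts_*^2/4$, which exceeds $t$.

At finite $N$ we have ${\cal Z}\propto m^\nu L_N^\nu(-m^2/(1-\mu^2))$. By
Eq.~(\ref{Cbound}) and Fatou's lemma, the total mass of $2C/\hat m$ is at most
$I_{\nu+1}(\hat m)/I_\nu(\hat m)\leq1$. On the other hand $c$ has integral one,
as follows from $\int_0^Rx\arctan(y/x)\,dx=yR-\frac\pi4y|y|+o(1)$. By
positivity it therefore suffices to use continuous test functions whose
support is compact in $s>0$ and avoids $\kappa$ and $s_*$.

The measure $C$ is the radial projection of
\be
w_0(u)\,\frac t{t+u}\,\cK^0(u,\bar u)\ -\
w_0(u)\,\frac t{t+u}\,\frac{\psi_T(u)}{\psi_T(-t)}\,\cK^0(-t,\bar u).
\label{two}
\ee

{\it The quenched term.}
If the integral defining $\cK^0$ is extended to infinity, then
$w_0\cK^0(u,\bar u)$ becomes
$\frac2\pi K_\nu(2\vr)I_\nu(2\vr)\sim1/(2\pi\vr)$. The integrand is
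proportional to $|J_\nu(2\sqrt{xu})|^2e^{-x}$. For fixed non-real $\hat z/T$,
Laplace's method shows that it concentrates at $x=(\im\hat z)^2/T$. Thus
$2\pi\vr\,w_0\cK^0$ tends boundedly and almost everywhere to the indicator of
the strip $|\im\hat z|<T$. The first term of Eq.~(\ref{two}) contributes the
density
\be
\frac s{\pi\kappa}\int_{-\phi_0}^{\phi_0}
\frac{\kappa^2\,d\phi}{\kappa^2+s^2e^{2i\phi}},\qquad
\phi_0=\arcsin\min(1,1/s).
\ee
For $s<1$ this is $(s/\kappa)\one_{s<\kappa}$. For $s>1$ the integral equals
$2\phi_0-\arg(\kappa^2+s^2e^{2i\phi_0})$, which gives the last line of
Eq.~(\ref{profile}).

{\it The oscillating term.}
Let $g_n(\vr)=2\pi\vr\,w_0(\vr)\vr^{2n}/H_n$ be the density of
$\sqrt{\gamma_{n+1}\gamma'_{n+\nu+1}}$. For fixed $\ve>0$, its mass outside
$|\vr-n|\leq\ve(T+n)$ is exponentially small in $T+n$. By Eq.~(\ref{pichi}),
\be
\frac{\psi_T(u)}{\psi_T(-t)}=\sum_k\pi_k\Big(-\frac ut\Big)^k,\qquad
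\cK^0(-t,\bar u)=\sum_n\chi_n\frac{(-t\bar u)^n}{H_n}.
\label{gen}
\ee
Expand $t/(t+u)$ in a geometric series and integrate over the circle
$|u|=\vr$. The second term of Eq.~(\ref{two}), including its sign, has radial
density
\be
\sum_ng_n(\vr)\,\chi_n\Big(\sum_{k>n}\pi_k-\one_{\vr<t}\Big).
\label{osc}
\ee
We simplify this in three steps, each with an error $o(T)$ against the test
function.

First we replace $\one_{\vr<t}$ by $\one_{n<t}$. We have
$|e_n\chi_n|\leq\|A\|_2\leq e^t$. When $n$ and $\vr$ lie on opposite sides of
$t$, we also have $(\vr/t)^{2n}\leq(\vr/t)^{2t}$. Since $\sum_n|e_n|\leq e^t$,
these terms sum to at most a power of $T$ times $e^{2t-2\vr}(\vr/t)^{2t}$. This
is exponentially small on the support of the test function. The bracket in
Eq.~(\ref{osc}) thus becomes
\be
d_n=\sum_{k>n}\pi_k\quad(n\geq t),\qquad
d_n=-\sum_{k\leq n}\pi_k\quad(n<t).
\ee

Second we replace $\chi_n$ by $\one_{\kappa<1}$. The product formula for
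$I_\nu$ shows that $A$ is log-concave, and $A'(T)/A(T)\to(\kappa-1)/2$. Hence
$\int_0^TA^2=O(A(T)^2)$ for $\kappa>1$, and $\int_T^\infty A^2=O(A(T)^2)$ for
$\kappa<1$. Since $\int_0^\infty A\varphi_n=e_n$, Bessel's inequality gives in
both cases
\be
\sum_ne_n^2\,(\chi_n-\one_{\kappa<1})^2=O(A(T)^2).
\label{bessel}
\ee
The standard bound $|\varphi_k|\leq1$ gives $|\pi_k|\leq|e_k|/A(T)$. Moreover
$|e_k/e_{k-1}|=t/\sqrt{k(k+\nu)}$. It follows that $A(T)|d_n/e_n|$ is $O(1)$
for $|n-t|\geq\ve T$, by a geometric series, and is $O(T)$ for all $n$. So
$d_n(\chi_n-\one_{\kappa<1})$ is always $O(T)$. By Eq.~(\ref{bessel}) and the
Cauchy--Schwarz inequality, its absolute values sum to $O(\sqrt T)$ over the
indices $n\leq T/\ve$ with $|n-t|\geq\ve T$. For small $\ve$ the other indices
are suppressed by the tails of $g_n$. This completes the proof for $\kappa>1$.

Third, let $\kappa<1$. We bound $\pi_k$ by Cauchy's estimate in
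Eq.~(\ref{gen}), on the circle $u=-tR^2e^{2i\phi}$. Poisson's integral for the
Bessel function gives
\be
|\psi_T(u)|\leq\exp\big(-tR^2\cos2\phi+\hat mR|\cos\phi|\big).
\ee
The exponent increases with $|\cos\phi|$ provided that
$R\leq\hat m/(4t)=1/\kappa$. Also $\psi_T(-t)$ equals $e^{\hat m-t}$ up to a
power of $T$. With $R=e^\delta$ and $|\delta|$ small we obtain
\be
|\pi_k|\leq T^{O(1)}\exp\big[-2\delta(k-n_*)+O(T\delta^2)\big].
\ee
Take $\delta$ of either sign, small compared with $\ve$. The sum of $|\pi_k|$
over $|k-n_*|\geq\ve T$ is then exponentially small. The choice $\delta=0$
bounds the remaining terms by a power of $T$. Since $\sum_k\pi_k=1$, we get
$d_n=\one_{t\leq n<n_*}$ up to an exponentially small error whenever
$|n-n_*|\geq\ve T$. Indices near $n_*$ are again suppressed by the tails of
$g_n$.

To leading order, Eq.~(\ref{osc}) is therefore Lebesgue measure on
$t<\vr<n_*$. This adds $(s/\kappa)\one_{\kappa<s<s_*}$ to the quenched term and
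gives Eq.~(\ref{profile}). \eop

By Theorem 4(ii) and the quenched limit above, the eigenvalues themselves have
radial density $s/\kappa$ for $s<1$ in the same normalisation. Both bounds in
Eq.~(\ref{Cbound}) are thus attained when $\mu>m_\pi/2$. On average, every
eigenvalue with $|\hat z|<\sqrt{\hat m(2T-\hat m)}$ contributes as much as an
exact zero mode. Those between this circle and $|\hat z|=T$ contribute nothing.
The inner disc carries the fraction $1-\kappa/2$ of the condensate, and hence
all of it as $\kappa\to0$.

\medskip
6. {\it Conclusions.}
In the chiral unitary two-matrix model, with flavours at $\pm\mu$ and at most
one more in between, the sign problem of the Dirac spectrum lies entirely in
the phases of the eigenvalues. Radially ordered eigenvalues have true
distributions, and by Proposition 1 no other ordering by bounded regions has
this property for all sizes and parameters. For a common $\mu$ their
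microscopic laws follow from Eq.~(\ref{fred}). For one flavour, the
exponentially large oscillations found in \cite{AOSV,OSV} cancel on circles and
leave the positive profile (\ref{profile}).

We have not estimated the error of the $N=2$ surmise (\ref{surmise}), and we
have not treated the real class $\beta=1$. It also remains open whether
Theorem 2 holds with several flavours at chemical potentials strictly between
$-\mu$ and $\mu$.

\end{document}
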